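# An Invariant Measure for the Gu–Kong Algorithm, with Application to Nonconcave Likelihoods

Claude

*Autonomous unpublished manuscript*

ABSTRACT

The stochastic approximation algorithm of Gu and Kong takes Newton steps with a running average of matrices whose mean is typically not positive definite away from a maximum. We ask whether this average must be forced to stay positive definite. We show that the associated differential equation preserves a measure whose density vanishes on the singular matrices. Suppose that the log-likelihood has a compact upper level set in which the critical points are nondegenerate and those other than local maxima have distinct values. Then, from almost every start in this set with a positive definite matrix, the differential equation converges to a local maximum. Under Poisson equation and moment conditions on the Markov chain, the unmodified algorithm with gains $1/(N+k)$ does the same with probability tending to one as $N\to\infty$. If, moreover, the start has a bounded density with compact support and the stationary density of the simulated data is suitably smooth in the parameter, the probability of failure is $O(1/N)$. This order cannot be improved.

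AMS subject classification. Primary 62L20; secondary 65C40, 37C10.

Other Keywords: Domain of attraction, Incomplete data, Invariant measure, Saddle point, Stochastic Newton method.

## 1 Introduction.

Consider a model in which the complete data $X$ have density $f(x|\theta)$, with $\theta$ in an open set $\Theta\subset R^d$, and only $Y=y$ is seen. Let $L$ be the observed likelihood, and put $\ell=\log L$, $h=\nabla\ell$ and $J=-\nabla^2\ell$. When these functions cannot be evaluated, Gu and Kong [1] simulate $X$ from its conditional law $\pi_\theta$ by a Markov chain and take Newton steps. They estimate $h$ by the complete data score $H$. They estimate the curvature by a running average $\Gamma_k$ of the matrices $I=-\partial H-HH^t$ suggested by Louis' identity [2], where $\partial$ denotes the Jacobian in $\theta$. The associated ordinary differential equation (ODE) is

$$\frac{d\theta}{dt}=\Gamma^{-1}h(\theta),\qquad \frac{d\Gamma}{dt}=G(\theta)-\Gamma, \tag{1}$$

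where $G=J-hh^t$ is the mean of $I$. Their convergence theorem assumes that the iterates are bounded and return infinitely often to a compact part of a domain of attraction of (1). The domain itself is not determined.

There are two reasons to expect it to be small. First, even where $J$ is positive definite, $G$ has a negative eigenvalue once $h^tJ^{-1}h>1$, that is, about one standard error from the maximum. The second equation of (1) then pulls $\Gamma$ toward the singular matrices. Second, $(p,J(p))$ is asymptotically stable for every nondegenerate critical point $p$, including saddle points and minima. Results on the avoidance of unstable equilibria, such as [3], therefore do not help.

Earlier work avoids these difficulties in several ways. Lock-in estimates ([4], Part II, and [5]) start inside a given domain of attraction. Ruppert's procedure [6] decreases $|h|^2$ and so does not distinguish among critical points. Spall [7], and recently Pachal et al. [8], map the averaged Hessian into the positive definite cone, while Cai [9] averages the complete data information instead. The analysis of Hessian averaging in [10] assumes strong convexity, and the matrix in [11] is positive definite by construction. For nonconvex functions on a torus, [12] adds noise to Newton's method and uses the optimal value, assumed known, to scale it. We know of no global result for a nonconcave function in several dimensions in which the raw average is simply inverted.

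The aim of this paper is to find out what happens in that case. We show that (1) has a conservation law, which keeps almost every bounded trajectory away from the singular matrices (Theorem 1). Suppose that $\ell$ has a compact upper level set, with nondegenerate critical points and no ties among the values of the nonmaximal ones. Then almost every start in this set with a positive definite matrix is attracted to a local maximum (Theorem 2). Under standard conditions on the chain, the algorithm with small initial gain follows with high probability (Theorem 3). Our main result, Theorem 4, carries the conservation law over to the random recursion. For gains $1/(N+k)$, a random start and a smooth stationary density, it gives the sharp order $1/N$ for the probability of failure.

The use of an invariant measure to show that a flow misses a thin set is classical; see Aizenman [13]. The weights in the proof of Theorem 4 are of the kind used in annealed importance sampling [14].

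## 2 The Algorithm.

We allow slightly more freedom than [1]. Let $\ell$ be of class $C^3$, let $h$ be of class $C^2$, fix a real number $c$, and put

$$G=-\partial h-c\,h\,(\nabla\ell)^t. \tag{2}$$

For $c=1$ this is the matrix of Section 3 of [1], where $h$ may come from any estimating equation. For $c=0$ it is the matrix of the ordinary stochastic Newton method. Except in Lemma 1 and Theorem 1, we take $h=\nabla\ell$, so that $G=J-c\,hh^t$.

Let $\Pi_\theta$ be a transition probability on a space $E$ with invariant law $\pi_\theta$. Let the vector $H(\theta,x)$ and the symmetric matrix $I(\theta,x)$ have means $h(\theta)$ and $G(\theta)$ under $\pi_\theta$. Fix an integer $N\ge1$ and put $\gamma_k=1/(N+k)$.

**Step 0.** Choose $\theta_0$, $X_0$ and a positive definite $\Gamma_0$.

**Step 1.** Draw $X_k$ from $\Pi_{\theta_{k-1}}(X_{k-1},\cdot)$.

**Step 2.** Set

$$\Gamma_k=\Gamma_{k-1}+\gamma_k\{I(\theta_{k-1},X_k)-\Gamma_{k-1}\},\qquad \theta_k=\theta_{k-1}+\gamma_k\Gamma_k^{-1}H(\theta_{k-1},X_k), \tag{3}$$

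and return to Step 1.

There is no projection, truncation or correction of $\Gamma_k$. The version in [1] with $m$ draws per iteration is included by treating the block of draws as one state and the block averages as $H$ and $I$.

We say that the algorithm *succeeds* if every $\Gamma_k$ is positive definite and $(\theta_k,\Gamma_k)\to(p,J(p))$ for a local maximum $p$ of $\ell$. Otherwise it *fails*.

## 3 A Conservation Law.

With $M_k=(N+k)\Gamma_k$, recursion (3) becomes

$$M_k=M_{k-1}+I(\theta_{k-1},X_k),\qquad \theta_k=\theta_{k-1}+M_k^{-1}H(\theta_{k-1},X_k). \tag{4}$$

Likewise, with $s=e^t$ and $M=s\Gamma$, equation (1) becomes

$$\frac{d\theta}{ds}=M^{-1}h(\theta),\qquad \frac{dM}{ds}=G(\theta),\qquad s\ge1. \tag{5}$$

Here $M$ is nonsingular and ranges over the symmetric matrices if $h=\nabla\ell$, and over all $d\times d$ matrices otherwise. We write $dM$ for Lebesgue measure on the space concerned.

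**Lemma 1** *The local flow of (5) preserves the measure $L(\theta)^c\,|\det M|\,d\theta\,dM$.*

*Proof.* The divergence of the vector field is $\mathrm{tr}(M^{-1}\partial h)$. Along a solution, by (2),

$$\frac{d}{ds}\{c\ell+\log|\det M|\}=c(\nabla\ell)^tM^{-1}h+\mathrm{tr}(M^{-1}G)=-\mathrm{tr}(M^{-1}\partial h).$$

The result follows from Liouville's formula. ∎

**Theorem 1** *For Lebesgue almost every initial value of (1), the following holds. If $\theta(t)$ stays in a compact subset of $\Theta$ as long as the solution exists, then the solution exists for all $t\ge0$, with $\Gamma(t)$ nonsingular.*

Along such a solution the sign of $\det\Gamma$ is constant. When $h=\nabla\ell$, so is the number of negative eigenvalues of $\Gamma$. If $\theta(t)$ converges to a nondegenerate critical point $p$, then $\Gamma(t)\to J(p)$. Thus the signature of $\Gamma(0)$ determines the type of critical point that can be reached.

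The mechanism is easy to see when $d=1$, where $L^cMh$ is constant along (5). As $M$ shrinks, $\theta$ speeds up and moves to where the slope is steeper. It leaves the region of wrong curvature before $M$ can vanish.

## 4 An Example.

Recursion (4) can jump over the singular set, so Theorem 1 cannot hold exactly for the algorithm.

Take $d=c=1$ and no missing data, so that $H=h$ and $I=G=-L''/L$. Let $L$ be smooth and positive, tend to zero at infinity, and equal $\cosh\theta$ on $[-2,2]$. Let its only critical points be the minimum at $0$ and two nondegenerate maxima. While the iterates remain in $[-2,2]$, we have

$$M_k=M_0-k,\qquad \theta_k=\theta_{k-1}+\frac{\tanh\theta_{k-1}}{M_k}.$$

Let $(\theta_0,\Gamma_0)$ be uniform on $[-1,1]\times[1,2]$. With probability $1/(24N)$, both $|\theta_0|\le1/(8N)$ and the fractional part of $M_0=N\Gamma_0$ lies in $[1/3,2/3]$. Consider this event.

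As long as $M_k>0$, we have $|\theta_k|M_k\le|\theta_{k-1}|M_{k-1}\le1/4$, so $|\theta_k|\le3/4$. The first step with $M_k<0$ multiplies $\theta$ by a number in $[-2,1]$. After that step $M_k\le-4/3$. Since $1/2\le\tanh\theta/\theta\le1$ for $|\theta|\le3/2$, each later step multiplies $\theta$ by a number in $[0,\,1-1/(2|M_k|)]$.

Hence, with probability at least $1/(24N)$, the algorithm converges to the local minimum.

## 5 Convergence Theorems.

Fix a number $a$ and let $K=\{\theta\in\Theta:\ell(\theta)\ge a\}$. Let $\mathcal U$ be the set of pairs $(\theta,\Gamma)$ with $\ell(\theta)>a$ and $\Gamma$ positive definite.

Condition on the likelihood:

(C.1) $K$ is compact. Every critical point in $K$ is nondegenerate, and those that are not local maxima have distinct values of $\ell$.

**Theorem 2** *Under (C.1), a solution of (1) started in $\mathcal U$ either reaches a singular matrix in finite time or converges to $(p,J(p))$ for a local maximum $p$. The starts of the second kind form an open set $\mathcal D$, and $\mathcal U\setminus\mathcal D$ has Lebesgue measure zero. If $J+\alpha hh^t$ is positive semidefinite on $K$ for some $\alpha$, in particular if $\ell$ is concave, then $\mathcal D=\mathcal U$.*

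Conditions on $\Pi_\theta$, $H$ and $I$:

Let $V\ge1$ be a function on $E$. The bounds below are required for all $x\in E$ and all $\theta,\theta'$ in a compact neighborhood of $K$. Call $F(\theta,x)$ *regular* if $F-\pi_\theta F=\hat F_\theta-\Pi_\theta\hat F_\theta$ for some $\hat F$ with

$$|\hat F_\theta|+|\Pi_\theta\hat F_\theta|\le CV,\qquad |\Pi_\theta\hat F_\theta-\Pi_{\theta'}\hat F_{\theta'}|\le C|\theta-\theta'|V.$$

(C.2) **Regularity.** $H$ and $I$ are regular, and $|H|^2+\|I\|\le CV$.

(C.3) **Moments.** For some $q\ge5/4$ and $\rho<1$, we have $\Pi_\theta V^{2q}\le\rho V^{2q}+C$ and $\pi_\theta V^{2q}\le C$.

(C.4) **Smooth stationary density.** $\pi_\theta(dx)=\pi_\theta(x)\nu(dx)$ for a fixed $\sigma$-finite measure $\nu$, with $\pi_\theta(x)>0$. The functions $H$ and $S=\nabla_\theta\log\pi_\theta(x)$ are continuously differentiable in $\theta$, and $\|\partial H\|+|S|^2+\|\partial S\|\le CV$. The function $\partial H+HS^t$ is regular and has mean $\partial h$.

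**Theorem 3** *Assume (C.1)–(C.3), and fix $X_0$ and $(\theta_0,\Gamma_0)\in\mathcal D$. There is a constant $C$, depending on this start, such that with probability at least $1-CN^{-q}$ the algorithm succeeds and has the same limit as the ODE.*

Theorem 3 is a lock-in estimate of the familiar kind ([4], [5]). Its force comes from the size of $\mathcal D$. By dominated convergence, the probability of failure tends to zero for every absolutely continuous law of $(\theta_0,\Gamma_0)$ on $\mathcal U$. This argument gives no rate, because the constant can blow up near $\mathcal U\setminus\mathcal D$. The next theorem supplies the rate.

**Theorem 4** *Assume (C.1)–(C.4). Let $(\theta_0,\Gamma_0,X_0)$ have a fixed bounded density with respect to $d\theta\,d\Gamma\,\pi_\theta(dx)$, with $(\theta_0,\Gamma_0)$ confined to a compact subset of $\mathcal U$. Then there is a constant $C$ such that, for all $N$,*

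$$\Pr\{\text{the algorithm fails}\}\le C/N.$$

The example of Section 4 satisfies these assumptions with $a=-1$ and $V\equiv1$. The order $1/N$ is therefore best possible.

Regularity is the Lipschitz form of the Poisson equation assumption (A.4) of [4], on which [1] also relies. The last identity in (C.4) is differentiation under the integral sign. With one draw per iteration, the smoothness in (C.4) concerns only the model, and Metropolis–Hastings kernels are allowed. For instance, (C.2)–(C.4) hold with $V\equiv1$ when $E$ is finite, $f$ is positive and smooth, and $\Pi_\theta$ is irreducible and Lipschitz in $\theta$. Indeed, $\hat F_\theta=(\mathrm{Id}-\Pi_\theta+\pi_\theta)^{-1}(F-\pi_\theta F)$ is then Lipschitz in $\theta$.

Conditions (C.2) and (C.3) pass to blocks of $m$ draws. For the block average $\bar F$, the Poisson equation is solved by $\bar F-\pi_\theta F+m^{-1}\Pi_\theta\hat F_\theta(x_m)$. For the new $V^{2q}$ one takes $V(x_m)^{2q}$ plus a small multiple of $\sum_{i<m}V(x_i)^{2q}$. Condition (C.4), however, must be checked for the stationary law of the whole block.

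The proofs of Theorems 1–4 are in the Appendix.

## 6 Some Concluding Remarks.

Under our conditions, the average $\Gamma_k$ needs no safeguard other than a heavily weighted, randomly chosen positive definite initial value. The indefiniteness of $G$ is in fact useful. An iterate that lingered near a saddle point would make $\Gamma_k$ indefinite, and the conservation law makes this improbable. Lemma 2 below shows that all nonsingular trajectories from a bounded part of $\mathcal U$ are trapped near a maximum by a common time. Gradient ascent has no such bound, since it can stay near a saddle point arbitrarily long.

The results have limits. The maximum reached is local, and the constants are not explicit. The gain $\gamma_1=1$ used in the simulations of [1] erases $\Gamma_0$ and is not covered. Condition (C.1) is generic, but it excludes symmetric models with tied saddle points; Theorem 1 still applies to them. Finally, a block of $m>1$ Metropolis–Hastings draws generally violates (C.4). For such blocks we obtain Theorem 3 and its consequence, but not the rate in Theorem 4.

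## Appendix: Proofs of the Theorems.

We write $\lambda(M)$ for the smallest eigenvalue of $M$, $\succeq$ for the order on symmetric matrices, and $B(p,r)$ for a closed ball. Constants $C$ may change from line to line and never depend on $N$.

**Proof of Theorem 1.** We work with (5). Fix a compact $Q\subset\Theta$ and an integer $b$. Consider a solution with $\|M(1)\|\le b$ that stays in $Q$ and ceases to exist at a time $s^*\le b$. Countably many pairs $(Q,b)$ cover all solutions to be excluded.

Since $G$ is bounded on $Q$, the solution stays in $\Omega=Q\times\{\|M\|\le b'\}$ for some $b'=b'(Q,b)$, and $M(s)$ is Lipschitz. Its limit at $s^*$ is singular, for otherwise the solution could be continued. Hence $|\det M(s)|\le C(s^*-s)$, and

$$\int_1^{b\wedge s^*}\frac{1_\Omega(\theta(s),M(s))}{|\det M(s)|}\,ds=\infty .$$

Now integrate the left side over all initial values, against the measure of Lemma 1. The flow maps are injective and preserve this measure, so by Fubini's theorem the result is at most $b\int_\Omega L^c\,d\theta\,dM<\infty$. The initial values in question therefore form a null set. ∎

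From now on (C.1) is assumed, so $K$ contains finitely many critical points. Choose $\delta,\kappa,\eta>0$ and $r<\delta/2$ with the following properties.

- The balls $B(p,\delta)$ about these points are disjoint, lie in $\Theta$, and contain no other critical point. On $B(p,r)$ we have $|\ell-\ell(p)|\le\eta$.
- If $p$ is a local maximum, then $\ell$ is strictly concave and $G\succeq2\kappa\,\mathrm{Id}$ on $B(p,\delta)$. Also $\ell\le\ell(p)-4\eta$ on the shell $B(p,\delta)\setminus B(p,\delta/2)$.
- If $p$ is not a local maximum, there is a unit vector $v_p$ with $v_p^tGv_p\le-2\kappa$ on $B(p,\delta)$. The values of $\ell$ at two such points differ by more than $5\eta$.

Put $\epsilon_0=\min(\eta,\kappa/4,\delta/4)$.

**Lemma 2** *For every $b$ there is a $T$ with the following property. Let $(\theta(s),M(s))$, $1\le s<s^*$, be piecewise continuous, with $\theta(s)\in K$, $M(s)$ positive definite, $\|M(1)\|\le b$, and all jumps of $\theta$ at most $\epsilon_0$. Put $\varphi(s)=\ell(\theta(1))+\int_1^s h^tM^{-1}h$, and suppose that*

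$$|\ell(\theta(s))-\varphi(s)|\le\epsilon_0,\qquad \Big\|M(s)-M(1)-\int_1^sG\Big\|\le\epsilon_0s. \tag{6}$$

*If $s^*>T$, there is a local maximum $p$ such that $\theta(s)\in B(p,\delta/2)$ and $M(s)\succeq\kappa s\,\mathrm{Id}$ for $T\le s<s^*$.*

*Proof.* Choose $C_1$, depending only on $b$ and the model, such that $\|G\|\le C_1$ on $K$, $\|M(s)\|\le C_1s$, and the total increase of $\varphi$ is at most $C_1$. Let $|h|^2\ge c_1>0$ on the part of $K$ outside the small balls $B(p,r)$. Choose $\Lambda$ and then an integer $n$ such that

$$\kappa\Lambda>2C_1+4\kappa,\qquad C_1/n\le\eta,\qquad C_1^2\Lambda/(nc_1)\le1,$$

and put $T=4\Lambda^n$.

On one of the intervals $[\sigma,\Lambda\sigma]$ with $\sigma=\Lambda^j$, $0\le j<n$, the function $\varphi$ increases by at most $C_1/n$. Since $\varphi'\ge|h|^2/(C_1s)$, the path spends time at most $\sigma$ of this interval outside the small balls. Also $\ell$ varies by at most $3\eta$ on the interval, so the path visits at most one small ball whose center is not a maximum.

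Suppose that it visits no small ball about a maximum. Then it spends time at least $(\Lambda-2)\sigma$ in a single $B(p,r)$, and (6) gives

$$v_p^tM(\Lambda\sigma)v_p\le2C_1\sigma+2\epsilon_0\Lambda\sigma-2\kappa(\Lambda-2)\sigma\le(2C_1+4\kappa-\kappa\Lambda)\sigma<0 .$$

This contradicts positive definiteness.

Hence $\theta(s_0)\in B(p,r)$ for a maximum $p$ and some $s_0\le\Lambda^n$. At all later times $\ell\ge\ell(p)-3\eta$. The path can neither enter the shell about $p$ nor jump over it, so it remains in $B(p,\delta/2)$. Finally, for $s\ge4s_0$, (6) gives $\lambda(M(s))\ge2\kappa(s-s_0)-2\epsilon_0s\ge\kappa s$. ∎

**Proof of Theorem 2.** As long as a solution of (5) started in $\mathcal U$ exists, $M$ is positive definite and $d\ell/ds=h^tM^{-1}h\ge0$. Thus $\theta$ stays in $K$, and the solution can end only at a singular matrix. By Theorem 1, almost every solution exists forever.

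For a solution that exists forever, Lemma 2 traps $\theta$ in $B(p,\delta/2)$ for a maximum $p$. Since $\|M\|\le Cs$, we have $\int_1^\infty|h|^2s^{-1}ds<\infty$, so $\theta\to p$ along a sequence of times. As $\ell$ is increasing, $\ell(\theta)\to\ell(p)$, and hence $\theta\to p$. It follows that $\Gamma=M/s\to G(p)=J(p)$.

The linearization of (1) at $(p,J(p))$ is block triangular with diagonal blocks $-\mathrm{Id}$. The equilibrium is therefore asymptotically stable, and $\mathcal D$ is open.

For the last assertion, put $u=h^tM^{-1}h$ and $\beta=\max(\alpha+c,0)$. By the Cauchy–Schwarz inequality $uM\succeq hh^t$, so

$$\frac{d}{ds}(L^\beta M)=L^\beta(\beta uM+J-c\,hh^t)\succeq L^\beta(J+\alpha hh^t)\succeq0 .$$

Since $L$ is bounded on $K$, the matrix $M$ cannot become singular. ∎

We turn to the algorithm. Assume (C.1)–(C.3), let $(\theta_0,\Gamma_0)$ lie in a fixed compact subset of $\mathcal U$, and let $\mathrm EV(X_0)^{2q}<\infty$. It suffices to consider large $N$. Write

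$$V_k=V(X_k),\quad \lambda_k=\lambda(M_k),\quad u_k=h(\theta_k)^tM_k^{-1}h(\theta_k),\quad a_k=\frac{(V_{k-1}+V_k)^2}{\lambda_{k-1}^2},\quad A_n=\sum_{k=1}^na_k .$$

For a regular $F$ put $\tilde F_k=F(\theta_{k-1},X_k)-\pi_{\theta_{k-1}}F(\theta_{k-1},\cdot)$. We monitor the sums

$$R_n^1=\sum_{k=1}^nM_{k-1}^{-1}\tilde H_k,\qquad R_n^2=\sum_{k=1}^nh(\theta_{k-1})^tM_{k-1}^{-1}\tilde H_k,\qquad R_n^3=\sum_{k=1}^n\gamma_k\tilde I_k .$$

When (C.4) is assumed, we also monitor

$$R_n^4=\sum_{k=1}^n\mathrm{tr}(M_{k-1}^{-1}\tilde Z_k),\qquad Z=I+\partial H+HS^t .$$

Fix a small $\epsilon>0$. Let $\mathcal G_0$ be the sure event and let

$$\mathcal G_n=\mathcal G_{n-1}\cap\{A_n\le\epsilon^2,\ \max_j|R_n^j|\le\epsilon\}.$$

Let $\tau\le\infty$ be the first $n$ for which $\mathcal G_n$ fails, so that $\{\tau\ge k\}=\mathcal G_{k-1}$. Part (a) of the next lemma shows inductively that these quantities are well defined up to time $\tau$.

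**Lemma 3** *There are constants $C$ and $T$ such that, for every small enough $\epsilon$ and all large $N$, the following hold on $\mathcal G_n$.*

*(a) $\theta_n\in K$, $\lambda_n\ge1/\epsilon$, $\|M_n\|\le C(N+n)$ and $\sum_{k\le n}u_k\le C$.*

*(b) If $n\ge n_1=\lceil TN\rceil$, then $\lambda_n\ge\kappa(N+n)$, and $\theta_{n_1},\dots,\theta_n$ all lie in $B(p,\delta/2)$ for one local maximum $p$.*

*Proof.* The constants in this proof do not depend on $\epsilon$. Part (a) is clear for $n=0$. Suppose that it holds at all earlier times.

The bound $a_n\le\epsilon^2$ gives $V_n\le\epsilon\lambda_{n-1}$ and $\lambda_{n-1}\ge2/\epsilon$. Hence $\|M_n-M_{n-1}\|\le CV_n\le\lambda_{n-1}/2$, so $\lambda_n\ge\lambda_{n-1}/2\ge1/\epsilon$ and

$$\|M_n^{-1}-M_{n-1}^{-1}\|\le\frac{CV_n}{\lambda_{n-1}^2},\qquad |\theta_n-\theta_{n-1}|\le\frac{CV_n^{1/2}}{\lambda_{n-1}}\le C\epsilon. \tag{7}$$

Using (4), (7) and Taylor's formula, and summing by parts in the third line, we obtain

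$$\theta_n=\theta_0+\sum_{k<n}M_k^{-1}h(\theta_k)+R_n^1+\sum_{k\le n}O(a_k), \tag{8}$$

$$\ell(\theta_n)=\ell(\theta_0)+\sum_{k<n}u_k+R_n^2+\sum_{k\le n}O(a_k), \tag{9}$$

$$M_n=M_0+\sum_{k<n}G(\theta_k)+(N+n)R_n^3-\sum_{k<n}R_k^3. \tag{10}$$

By (9), $\ell(\theta_n)\ge\ell(\theta_0)-C\epsilon>a$ and $\sum_{k<n}u_k\le C$. Also $u_n\le C/\lambda_n\le C\epsilon$. The last two terms of (10) together have norm at most $2\epsilon(N+n)$. This proves (a).

For (b), set $\theta(s)=\theta_k$ and $M(s)=M_k/N$ for $1+k/N\le s<1+(k+1)/N$, $k\le n$. By (7), (9) and (10), this path satisfies the hypotheses of Lemma 2 once $C(\epsilon+1/N)\le\epsilon_0$. That lemma gives (b). ∎

From here on, constants may depend on $\epsilon$ and $T$.

**Lemma 4** *For $q'\ge1$, the probability of failure is at most $C\,\mathrm EA_\tau^{q'}$. More precisely, if this expectation is finite, then it bounds $\Pr\{\tau<\infty\}$ up to a constant factor, and the algorithm succeeds almost surely on $\{\tau=\infty\}$.*

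*Proof.* Each monitored sum has the form $R_n=\sum_{k\le n}w_{k-1}\tilde F_k$, where $F$ is regular and $w_k$ is a linear map known at time $k$. By (7) and Lemma 3(a), on $\mathcal G_k$ we have

$$\|w_k\|\le C/\lambda_k,\qquad \|w_k-w_{k-1}\|\le CV_k/\lambda_{k-1}^2 .$$

For $w_k=\gamma_{k+1}$ this uses $\lambda_k\le C(N+k)$.

Put $g_\theta=\Pi_\theta\hat F_\theta$ and $\xi_k=\hat F_{\theta_{k-1}}(X_k)-g_{\theta_{k-1}}(X_{k-1})$. The process $Y_n=\sum_{k\le n\wedge\tau}w_{k-1}\xi_k$ is a martingale. For $n\le\tau$,

$$R_n=Y_n+w_0g_{\theta_0}(X_0)-w_{n-1}g_{\theta_{n-1}}(X_n)+\sum_{k=1}^{n-1}\{w_kg_{\theta_k}(X_k)-w_{k-1}g_{\theta_{k-1}}(X_k)\}. \tag{11}$$

The two boundary terms are $O(a_1^{1/2})$ and $O(a_n^{1/2})$, and the $k$th term of the last sum is $O(a_k)$. Since $A_{n-1}\le\epsilon^2$, it follows that $|R_n|\le|Y_n|+CA_n^{1/2}$.

The squared increments of $Y$ are $O(a_k)$. Burkholder's inequality [15] bounds the $2q'$th moment of the maximum of a martingale by a constant times the $q'$th moment of the sum of its squared increments. Hence $\mathrm E\sup_n|Y_n|^{2q'}\le C\,\mathrm EA_\tau^{q'}$. If $\tau<\infty$, then $A_\tau>\epsilon^2$ or some $|R_\tau^j|>\epsilon$. Markov's inequality now gives $\Pr\{\tau<\infty\}\le C\,\mathrm EA_\tau^{q'}$.

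The martingales converge almost surely. On $\{\tau=\infty\}$ we have $\sum a_k<\infty$, so (11) shows that every $R_n^j$ converges. Also $\sum u_k<\infty$, so by (9) the sequence $\ell(\theta_n)$ converges.

Since $u_k\ge|h(\theta_k)|^2/\{C(N+k)\}$, we have $\liminf|h(\theta_k)|=0$. By Lemma 3(b), a subsequence of $\theta_k$ tends to the maximum $p$. Therefore $\ell(\theta_k)\to\ell(p)$ and $\theta_k\to p$. Dividing (10) by $N+n$ gives $\Gamma_n\to J(p)$. ∎

By (C.3) and induction, $\mathrm E[(V_{k-1}+V_k)^{2q};\mathcal G_{k-1}]\le C$ for all $k$. Suppose that, for some $n$ and a constant $c_2>0$, we have $\lambda_k\ge c_2(N+k)$ on $\mathcal G_k$ for all $k\ge n$. Then Minkowski's inequality gives

$$\Big\|\sum_{n<k\le\tau}a_k\Big\|_{L^q}\le C\sum_{k\ge0}(N+k)^{-2}\le C/N. \tag{12}$$

By Lemma 3(b), this always applies with $n=n_1$.

**Proof of Theorem 3.** On $[1,T+2]$, the solution of (5) stays in a compact subset of $\mathcal U$, and the vector field is Lipschitz in a neighborhood of that subset. On $\mathcal G_n$ with $n\le n_1$, equations (8) and (10) say that $(\theta_n,M_n/N)$ follows Euler's scheme for (5) with step $1/N$, up to an accumulated error $O(\epsilon T)$. By the discrete Gronwall inequality, it lies within $C'(\epsilon+1/N)$ of the solution at $s=1+n/N$, where $C'$ does not depend on $\epsilon$.

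Choose $\epsilon$ small. Then $\lambda_n\ge c_2(N+n)$ on $\mathcal G_n$ for $n\le n_1$ as well, and the maximum in Lemma 3(b) is the limit of the ODE. Thus (12) holds with $n=0$, and $\mathrm EA_\tau^q\le CN^{-q}$. Apply Lemma 4. ∎

For Theorem 4 we need a discrete substitute for Lemma 1. Let $D=d(d+1)/2$, and on the set where $M$ is positive definite define

$$\mu(d\theta,dM,dx)=\det M\;\pi_\theta(x)\,d\theta\,dM\,\nu(dx).$$

**Lemma 5** *Under the assumptions of Theorem 4, for every measurable $\phi\ge0$, every $n\ge0$ and $i\in\{n,n+1\}$,*

$$\mathrm E[\phi(\theta_n,M_n,X_i);\mathcal G_n]\le CN^{-D-d}\int\phi\,d\mu .$$

*Proof.* Let $\mathcal A$ be the set where $\theta\in K$ and $V(x)\le\epsilon\lambda(M)$. On $\mathcal A$ put

$$M'=M+I(\theta,x),\qquad \theta'=\theta+M'^{-1}H(\theta,x),\qquad \omega=\frac{\det\{M'+\partial H(\theta,x)\}}{\det M}\,\frac{\pi_{\theta'}(x)}{\pi_\theta(x)} .$$

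For small $\epsilon$, the matrix $M'$ is positive definite and $\omega>0$. We claim that

$$\int_{\mathcal A}\phi(\theta',M',x)\,\omega\,d\mu\le\int\phi\,d\mu. \tag{13}$$

For fixed $(\theta,x)$, the substitution $M\mapsto M'$ is a translation. For fixed $(M',x)$, the map $\theta\mapsto\theta'$ has Jacobian $\det(M'+\partial H)/\det M'$. It is injective on the relevant set, because $\|M'^{-1}\|\le2\epsilon/V(x)$ while $H(\cdot,x)$ is Lipschitz on $K$ with constant $CV(x)$. These two substitutions turn $\omega\,d\mu$ into $\det M'\,\pi_{\theta'}(x)\,d\theta'\,dM'\,\nu(dx)$, which proves (13).

Put $W_n=\prod_{k=1}^n\omega(\theta_{k-1},M_{k-1},X_k)$. The law of $(\theta_0,M_0,X_0)$ is at most $C_0\mu$ with $C_0=CN^{-D-d}$, since $M_0=N\Gamma_0$ and $\det M_0\ge N^d/C$. We show by induction that

$$\mathrm E[\phi(\theta_n,M_n,X_i)W_n;\mathcal G_n]\le C_0\int\phi\,d\mu,\qquad i=n,\ n+1. \tag{14}$$

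The case $i=n$ implies the case $i=n+1$, because $\Pi_\theta$ preserves $\pi_\theta$. On $\mathcal G_{n+1}$ we have $(\theta_n,M_n,X_{n+1})\in\mathcal A$. Hence the case $i=n+1$, together with (13), gives the first case with $n+1$ in place of $n$.

It remains to bound $W_n$ from below. By (C.2), (C.4) and Taylor's formula, on $\mathcal A$,

$$\log\omega=\mathrm{tr}\{M^{-1}(I+\partial H)\}+S^tM^{-1}H+O\{V^2/\lambda(M)^2\}=\mathrm{tr}(M^{-1}Z)+O\{V^2/\lambda(M)^2\}.$$

The mean of $Z$ under $\pi_\theta$ is $G+\partial h=-c\,hh^t$. This cancellation is the counterpart of Lemma 1. Therefore, on $\mathcal G_n$,

$$\log W_n=-c\sum_{k<n}u_k+R_n^4+O(A_n)\ge-C,$$

and the lemma follows from (14). ∎

**Proof of Theorem 4.** By Lemma 4 and (12), it suffices to prove that

$$\mathrm EA_{\tau\wedge n_1}^{5/4}\le C/N. \tag{15}$$

Applying Lemma 5 directly to $A_{\tau\wedge n_1}$ would lose a factor $\log N$. We avoid this loss by using the fact that the total ascent $\sum u_k$ is bounded.

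Let $v(M)$ be a unit eigenvector for $\lambda(M)$, so that $u_k\ge\{v(M_k)^th(\theta_k)\}^2/\lambda_k$. By Lemma 5, this lower bound is almost surely positive on $\mathcal G_k$. Hölder's inequality and Lemma 3(a) give, with sums over $1\le k\le\tau\wedge n_1$,

$$A_{\tau\wedge n_1}^{5/4}\le\Big(\sum u_{k-1}\Big)^{1/4}\sum a_k^{5/4}u_{k-1}^{-1/4}\le C\sum\frac{V_{k-1}^{5/2}+V_k^{5/2}}{\lambda_{k-1}^{9/4}\,|v(M_{k-1})^th(\theta_{k-1})|^{1/2}} .$$

For $k\le n_1$, on $\mathcal G_{k-1}$ we have $\theta_{k-1}\in K$, $\lambda_{k-1}\ge1$ and $\|M_{k-1}\|\le CN$. Also $\pi_\theta V^{5/2}\le C$. By Lemma 5, the expectation of the $k$th term, restricted to $\mathcal G_{k-1}$, is at most

$$CN^{-D-d}\int_K\int_{\lambda(M)\ge1,\ \|M\|\le CN}\frac{\det M\;dM\,d\theta}{\lambda(M)^{9/4}\,|v(M)^th(\theta)|^{1/2}}. \tag{16}$$

In spectral coordinates, $dM$ is a constant times the product of Haar measure for the eigenvectors and $\prod_{i<j}|l_i-l_j|\,dl_1\cdots dl_d$ for the eigenvalues $l_1<\dots<l_d$ ([16], Section 3.2). In particular $v(M)$ is uniform on the unit sphere, and the average of $|v^th|^{-1/2}$ is $C|h|^{-1/2}$.

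The product $l_2\cdots l_d$ is at most $CN^{d-1}$. The product of differences is at most $CN^{D-d}$. Integration over $l_2,\dots,l_d$ contributes a further factor $CN^{d-1}$. Hence (16) is at most

$$CN^{-2}\int_1^\infty l_1^{-5/4}\,dl_1\int_K|h(\theta)|^{-1/2}\,d\theta .$$

The last integral is finite because the zeros of $h$ in $K$ are nondegenerate. Summing over the $n_1=\lceil TN\rceil$ values of $k$ proves (15). ∎
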